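\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\leaf}{\mathrm{leaf}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\tO}{\tilde O}

\title{A Fully Dynamic Algorithm for Individually Fair $k$-Means with Constant Amortized Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study individually fair $k$-means and $k$-median under insertions and deletions of points. Every point $x$ asks for a center within distance $\delta(x)$, and the centers should change rarely. We give a deterministic algorithm for general metrics that stays within a constant factor of the best fair cost and makes $O(1)$ amortized center changes per update, independently of $n$, $k$ and the aspect ratio. If each point arrives with its own radius and the instance stays feasible, the radii are exceeded by a factor of at most $2+\sqrt5+\eps$. If $\delta(x)$ is the distance from $x$ to its $\lceil n/k\rceil$-th nearest current point, the factor is $5+\eps$, measured against the distance to the next nearest point. This slack of one point is necessary: without it, constant factors force $\Omega(k)$ changes per update. So does any fairness factor below $3$ at constant-factor cost. Our main tool is a constant-recourse bicriteria algorithm for clustering in which every point has its own nondecreasing loss function.
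\end{abstract}

\section{Introduction}

Objectives such as $k$-means and $k$-median reward good service on average and promise nothing to a particular point. Individual fairness, proposed by \citet{JKL20}, adds such a promise. Let $\delta(x)$ be the smallest radius at which the ball around $x$ holds $\lceil n/k\rceil$ of the $n$ input points. A set of centers is fair if every $x$ has a center within distance $\delta(x)$. More generally, the radii can be prescribed as part of the input.

\citet{MV20} showed how to approximate the cost and the radii at the same time. \citet{CN21} improved the cost factor, and \citet{VY22} reduced the fairness factor to $3$. \citet{BCEL24} made the problem practical. They fix a set of \emph{anchor zones}, keep a center in each, and run a sampling-based local search. This gives an $(O(1),6)$ approximation for $k$-means in $\tO(nk^2)$ time.

All of these algorithms assume that the population is fixed. When it changes, moving a center may mean closing a facility or retraining a model. The number of center changes, called the \emph{recourse}, then matters as much as the cost \citep{LV17}. Fairness looks hard to reconcile with low recourse. One arrival can change the radius of every point. One departure can release an anchor on which many others relied. Moreover, anchors are chosen greedily by increasing radius, so a change at the smallest scale can travel through all larger scales. We know of no published nontrivial recourse bound for individually fair $k$-means or $k$-median under insertions and deletions.

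\textbf{Our contributions.}
We show that fairness, low cost and constant recourse can be achieved together. The cost of a set $S$ of centers is $\sum_x d(x,S)^z$, and $\Opt$ is the smallest cost of a fair solution for the current points. Let $\delta^+(x)$ be the smallest radius at which the ball around $x$ holds $\lceil n/k\rceil+1$ points.

\begin{theorem}\label{th:main}
Let $z\ge1$ and $0<\eps\le1$. There is a deterministic algorithm that starts from the empty set and maintains at most $k$ centers $S$ among the current points, with total recourse $O(T/\eps^2)$ over any $T$ insertions and deletions. At all times the cost of $S$ is at most $(C/\eps)^z\,\Opt$ for an absolute constant $C$, and every point $x$ satisfies the following.
\begin{enumerate}
\item[(i)] If the radii are prescribed and the instance stays feasible, then $d(x,S)\le(2+\sqrt5+\eps)\,\delta(x)$. If in addition all finite radii are equal, the factor can be made $3+\eps$.
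\item[(ii)] If the radii are defined by the $\lceil n/k\rceil$ nearest current points, then $d(x,S)\le(5+\eps)\,\delta^+(x)$.
\end{enumerate}
For constant $\eps$ the amortized update time is $\tO(Nk)$, where $N$ bounds the number of points present at any time.
\end{theorem}

In (ii) the optimum still has to respect the exact radii $\delta$. Both fairness factors are below the factor $6$ of the static local search. The next theorem shows that the extra point in (ii) cannot be removed, and that the factor $3$ in (i) is the exact threshold for that case.

\begin{theorem}\label{th:lb}
Let $k\ge3$, $z\ge1$ and $\alpha\ge1$. Consider an algorithm, with unlimited running time, whose cost is always at most $\alpha\,\Opt$. It needs amortized recourse $\Omega(k)$ on some update sequence if it gives one of the following guarantees on feasible instances.
\begin{enumerate}
\item[(i)] For some $\beta<3$, either $d(x,S)\le\beta\delta(x)$ for prescribed radii in $\{1,\infty\}$, or $d(x,S)\le\beta\delta^+(x)$ for the $\lceil n/k\rceil$-point radii.
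\item[(ii)] For some finite $\beta$, $d(x,S)\le\beta\delta(x)$ for the $\lceil n/k\rceil$-point radii.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{th:main} has three steps. First, we maintain anchor zones with $O(1)$ amortized changes. An update may disturb anchors at many scales, but we show that its effects on them form a geometric series. Second, we choose one point of each zone, looking only inside the zone, and show that forcing these points to be centers loses a constant factor in cost. Third, we maintain the solution with the following theorem, which needs no convexity or growth condition.

\begin{theorem}\label{th:loss}
Suppose every point $x$ comes with a nondecreasing function $f_x:[0,\infty)\to[0,\infty)$ with $f_x(0)=0$. There is a deterministic algorithm that starts from the empty set and maintains at most $k$ centers $S$ among the current points, with total recourse $O(T)$ over any $T$ updates, such that at all times
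\[
\sum_x f_x\bigl(d(x,S)/4096\bigr)\le4\sum_x f_x\bigl(d(x,O)\bigr)
\]
for every nonempty set $O$ of at most $k$ centers.
\end{theorem}

Our results concern recourse. The bounds are amortized, the cost constants are large, and the update time is not sublinear in the number of points.

\textbf{Additional related work.}
\citet{EFHSW24} give fast static algorithms for individually fair $k$-center, and \citet{DKM26} study individually fair facility location. Without fairness, constant recourse is known for fully dynamic $k$-center \citep{LHGJR24,FS25}. For $k$-median under insertions only, \citet{FLNS21} obtain total recourse $\tO(k)$. For fully dynamic $k$-median and $k$-means, \citet{BCF25} improve on \citet{BCGLP24} and obtain a constant approximation with amortized recourse $O(\log^2\Delta)$ and update time $\tO(k)$, where $\Delta$ is the aspect ratio. \citet{Fan26} gives worst-case bounds, also with logarithmic factors. The special case $f_x(r)=r^z$ of Theorem~\ref{th:loss} removes the logarithms from the amortized recourse, but has a larger update time.

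We reuse several ideas. Choosing disjoint balls by increasing radius goes back to \citet{Ple87}, and keeping a center in each such ball is the approach of \citet{MV20}, \citet{VY22} and \citet{BCEL24}. The values and descents of Section~\ref{sec:prel} adapt those of \citet{MP03}. Epochs whose length is the number of spare centers come from \citet{FLNS21} and \citet{BCF25}, as does the observation that most centers are well separated when few are spare. Those papers repair individual centers over time. We recompute the whole solution in each epoch, and prove that well-separated centers come out exactly the same.

\section{Preliminaries}\label{sec:prel}

Let $(M,d)$ be a metric space with a fixed total order for breaking ties, and let $B(p,r)$ denote the closed ball. The current input $X$ is a multiset of $n\le N$ points of $M$. A \emph{site} is an element of $M$ occupied by a point of $X$. Nonzero distances between input points lie in $[1,\Delta]$. The algorithm knows $N$ and $\Delta$, but they affect only its running time; $\tO$ hides logarithms of both. We write $[t]^+=\max\{t,0\}$.

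\textbf{Problem definition.}
Let $\cost(S)=\sum_{x\in X}d(x,S)^z$. With \emph{prescribed radii}, $\delta(x)\in[0,\infty]$ is fixed when $x$ is inserted. For \emph{neighborhood radii}, let $\delta_m(x)$ be the smallest $r$ such that $B(x,r)$ contains $m$ points of $X$, or $\infty$ if $m>n$. Then $\delta=\delta_{\lceil n/k\rceil}$ and $\delta^+=\delta_{\lceil n/k\rceil+1}$.

A set $O\subseteq M$ with $1\le|O|\le k$ is \emph{fair} if $d(x,O)\le\delta(x)$ for all $x\in X$. The instance is \emph{feasible} if a fair set exists, and otherwise $\Opt=\infty$. Our centers are sites, while $O$ may use any elements of $M$, so Euclidean $k$-means is included. The recourse of an update is the size of the symmetric difference between the solutions before and after it.

\textbf{Losses.}
For functions $f_x$ as in Theorem~\ref{th:loss}, a multiset $Y\subseteq X$ and $K\ge1$, let
\begin{align*}
\loss_K(Y,S)&=\sum_{x\in Y}f_x\bigl(d(x,S)/K\bigr),\\
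\reg_K(o,c)&=\sum_{x\in X}\Bigl[f_x\bigl(d(x,c)/K\bigr)-f_x\bigl(d(x,o)\bigr)\Bigr]^+ ,
\end{align*}
and write $\loss=\loss_1$. The \emph{regret} $\reg_K(o,c)$ bounds the damage done by using $c$ in place of $o$. It is nonincreasing in $K$ and vanishes when $c=o$. If every $o\in O$ is assigned a center $c(o)\in S$, then
\begin{equation}\label{eq:reg}
\loss_K(X,S)\le\loss(X,O)+\sum_{o\in O}\reg_K(o,c(o)).
\end{equation}

\textbf{Values and descents.}
A \emph{pair} $(p,j)$ consists of a site $p$ and an integer \emph{level} $j$. Its \emph{value} is
\[
V(p,j)=\sum_{x\in X}\Bigl[f_x(2^j)-f_x\bigl(d(x,p)/2\bigr)\Bigr]^+ .
\]
The value is nondecreasing in $j$ and depends only on the points in $B(p,2\cdot2^j)$. The \emph{key} of the pair is $(V(p,j),j,p)$, and keys are compared lexicographically. The \emph{best site at level $j$} in a set is the one with the largest key at that level.

The \emph{descent} from $(q,l)$ is the sequence $q_l=q,q_{l-1},q_{l-2},\dots$ in which $q_t$ is the best site at level $t$ in $B(q_{t+1},54\cdot2^t)$. It stops moving once $54\cdot2^t<1$, and we call its final site $\leaf(q,l)$. Every candidate for $q_t$ is within $54(2^l-2^t)$ of $q$. Hence $\leaf(q,l)$ lies in $B(q,54\cdot2^l)$ and depends only on the points in that ball.

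The next two lemmas are proved in Appendix~\ref{app:prel}. In both, $O\subseteq M$ is finite and nonempty.

\begin{lemma}\label{lem:value}
\begin{enumerate}
\item[(a)] If $d(p,O)\ge3\cdot2^j$, then $V(p,j)\le\loss(X\cap B(p,2\cdot2^j),O)$.
\item[(b)] If $p$ is a site nearest to $o\in M$ and $d(p,c)\le(K-2)2^j$, then $\reg_K(o,c)\le V(p,j)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:descent}
Let $D=B(q,54\cdot2^l)$ and $\Lambda=\loss(X\cap D,O)$. Then $V(q,l)\le\Lambda$, or some $o\in O\cap D$ has $\reg_{128}(o,\leaf(q,l))\le\Lambda$.
\end{lemma}

\section{Dynamic algorithm}\label{sec:alg}

In this section we derive Theorem~\ref{th:main} from Theorem~\ref{th:loss}. Let $\eta=\eps/20$, and give every point of $X$ the loss $f_x(r)=r^z$.

The algorithm uses working radii $\rho$. For prescribed radii, $\rho=\delta$. For neighborhood radii, $\rho=\delta_m$, where $m$ starts at $1$ and is changed by one only when this is needed to keep $(m-2)k<n\le mk$. Thus $\delta\le\rho\le\delta^+$, and at least $k$ updates separate each change of $m$ from the previous change or from the start.

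Let $R(x)=(1+\eta)\rho(x)$. We maintain a set of points called \emph{anchors}, and the \emph{zone} of an anchor $a$ is $Z(a)=B(a,R(a))$. Let $g=g_0+5\eta$, where $g_0=(1+\sqrt5)/2$ for prescribed radii and $g_0=2$ for neighborhood radii. If all finite prescribed radii are equal, let $g=1$ instead. Put $\beta=1+2g$. We say that
\begin{itemize}
\item $a$ \emph{covers} $x$ if $d(x,a)+R(a)\le\beta R(x)$;
\item $x$ \emph{threatens} $a$ if $R(x)<R(a)/g$ and $d(x,a)\le(1+1/g)R(a)$.
\end{itemize}
If $a$ covers $x$, then any center in $Z(a)$ is within $\beta R(x)$ of $x$.

Every anchor $a$ has a \emph{leader}. If $\rho(a)=0$, the leader is $a$. Otherwise let $l$ satisfy $\eta\rho(a)/128<2^l\le\eta\rho(a)/64$, and let $q$ be the best site at level $l$ in $B(a,\rho(a)+2^l)$. The leader is $\leaf(q,l)$, with values computed in $X$. Since $\rho(a)+55\cdot2^l\le R(a)$, the leader lies in $Z(a)$ and depends only on the points in $Z(a)$.

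To force the leaders into the solution, we place at each leader an auxiliary point, called a \emph{pin}. Its loss is $4N\Delta^z+1$ at every positive distance. Let $X^+$ consist of $X$ and the pins. Algorithm~\ref{alg:main} gives the pseudocode. By line~\ref{ln:hit}, the radius of an anchor, the points in its zone and its leader do not change while it remains an anchor.

\begin{algorithm}[ht]
\caption{Processing the insertion or deletion of a point $y$}\label{alg:main}
\begin{algorithmic}[1]
\STATE\label{ln:hit} Discard every anchor whose zone contains $y$.
\STATE\label{ln:m} Update $X$ and the radii. If $m$ changes, discard all anchors.
\STATE\label{ln:threat} Discard every anchor that is threatened by a point of $X$.
\WHILE{some point of finite radius is not covered by any anchor}
\STATE\label{ln:new} Make such a point of smallest radius an anchor, and compute its leader.
\ENDWHILE
\STATE Pass the changes of $X^+$, one at a time, to the algorithm of Theorem~\ref{th:loss}.
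\STATE \textbf{return} its current solution
\end{algorithmic}
\end{algorithm}

\subsection{Analysis (Proof of Theorem~\ref{th:main})}

The analysis rests on two lemmas. Both hold under the hypotheses of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:anchors}
After every update the zones are pairwise disjoint, there are at most $k$ anchors, and every point of finite radius is covered. Over $T$ updates, $O(T/\eta^2)$ anchors are created.
\end{lemma}

\begin{lemma}\label{lem:leaders}
For every fair set $O$ there is a set $O^*$ of at most $k$ centers that contains all leaders and has $\cost(O^*)\le2(300/\eta)^z\cost(O)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:anchors}, $X^+$ undergoes $O(T/\eta^2)$ updates, so Theorem~\ref{th:loss} bounds the recourse. Pins lie on sites of $X$, so the output $S$ consists of sites of $X$.

If there is an anchor, the leaders form a set of at most $k$ centers whose loss on $X^+$ is at most $N\Delta^z$. Hence $\loss_{4096}(X^+,S)\le4N\Delta^z$, which forces $S$ to contain every leader. Every point of finite radius is covered, so
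\[
d(x,S)\le(1+2g_0+10\eta)(1+\eta)\rho(x)\le(1+2g_0+\eps)\rho(x).
\]
Here $1+2g_0$ is $2+\sqrt5$ for prescribed radii and $5$ for neighborhood radii. When $g=1$ the factor is $3(1+\eta)$.

For the cost, let $O$ be fair and apply Theorem~\ref{th:loss} with the set $O^*$ of Lemma~\ref{lem:leaders}. The pins have no loss under $O^*$, so $\cost(S)\le8\,(4096\cdot300/\eta)^z\cost(O)$. The running time is bounded in Appendix~\ref{app:time}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchors}}

When $g=1$ all finite radii are equal and no anchor is ever threatened, so Steps 1 and 3 below are not needed. Otherwise, for an anchor with $R(a)>0$, define its \emph{margin} and its \emph{pressure} by
\begin{align*}
\mu(a)&=\min_{x\in X}\max\Bigl\{d(a,x)-(1+1/g)R(a),\ R(x)-R(a)/g\Bigr\},\\
\pi(a)&=\min\Bigl\{1,\ \bigl[1-\mu(a)/(\eta R(a))\bigr]^+\Bigr\}.
\end{align*}
A threatened anchor has $\mu(a)\le0$ and hence pressure $1$. Anchors of radius $0$ are never threatened, and we give them pressure $0$.

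\textbf{Step 1: a new anchor has pressure $0$.}
Suppose that $a$ is chosen in line~\ref{ln:new} and $\mu(a)<\eta R(a)$. Then some $x$ has
\[
R(x)<(1/g+\eta)R(a)<R(a)\quad\text{and}\quad d(a,x)<(1+1/g+\eta)R(a).
\]
By the choice of $a$, the point $x$ is covered by some anchor $a'$. Therefore
\[
d(a,a')+R(a')\le d(a,x)+\beta R(x)<\bigl(1+2(1+g)(1/g+\eta)\bigr)R(a).
\]
Now $(1+g)(1/g+\eta)=1+1/g+(1+g)\eta\le g_0+5\eta=g$. So $a'$ covers $a$, a contradiction.

\textbf{Step 2: the invariants.}
Every anchor covers itself, so the loop ends, and then all points of finite radius are covered. By line~\ref{ln:threat} and Step 1, no anchor is threatened during the loop.

Let $x$ be the point chosen in line~\ref{ln:new}, and suppose that an anchor $a$ has $d(x,a)\le R(x)+R(a)$. If $R(x)<R(a)/g$, then $x$ threatens $a$. Otherwise $d(x,a)+R(a)\le(1+2g)R(x)$, so $a$ covers $x$. Both are impossible, and so the zones are disjoint.

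For prescribed radii, a fair set has a center in each zone. For neighborhood radii, each zone holds at least $m\ge n/k$ points. In both cases there are at most $k$ anchors.

\textbf{Step 3: one update raises the pressures by at most $6/\eta^2$ in total.}
We consider updates that leave $m$ unchanged, and anchors that survive line~\ref{ln:hit}. A deletion decreases no radius, so it decreases no margin.

Consider the insertion of $y$. Let $a_1,\dots,a_t$ be the anchors whose pressure increases, with radii $0<R_1\le\dots\le R_t$. Let $x_i$ attain the new margin of $a_i$, which is less than $\eta R_i$. With the new radii,
\[
R(x_i)<(1/g+\eta)R_i\quad\text{and}\quad d(a_i,x_i)<(1+1/g+\eta)R_i.
\]
The margin decreased, so either $x_i=y$ or the radius of $x_i$ decreased. The second case occurs only for neighborhood radii, and then $y$ lies in the new ball $B(x_i,\rho(x_i))$. Thus $d(a_i,y)/R_i$ is at most $1+1/g+\eta$ for prescribed radii, and at most $1+2/g+2\eta$ for neighborhood radii. We have $g_0=1+1/g_0$ in the first model and $g_0=1+2/g_0$ in the second. In both,
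\begin{equation}\label{eq:near}
d(a_i,y)\le(g_0+2\eta)R_i=(g-3\eta)R_i\le3R_i.
\end{equation}

We first show that the radii $R_i$ grow geometrically. Let $i<j$. Whichever of $a_i,a_j$ was created later was not covered by the other, so
\[
d(a_i,a_j)>\min\{\beta R_i-R_j,\ \beta R_j-R_i\}=\beta R_i-R_j.
\]
By \eqref{eq:near}, $d(a_i,a_j)\le(g-3\eta)(R_i+R_j)$. Together these give
\[
\frac{R_j}{R_i}>\frac{1+g+3\eta}{1+g-3\eta}\ge1+\eta.
\]

Next we show that every margin fell by at most $5R_1$. If $x_i=y$, evaluate the old margin of $a_i$ at the point $a_1$. It satisfies $d(a_i,a_1)\le d(a_i,y)+3R_1$ and $R(a_1)\le R(y)+R_1$, so the margin fell by at most $3R_1$. If $x_i\ne y$, evaluate the old margin at $x_i$. The ball $B(a_1,\rho(a_1))$ held at least $m$ points before the insertion, so
\[
\rho_{\rm old}(x_i)\le d(x_i,y)+d(y,a_1)+\rho(a_1)\le\rho_{\rm new}(x_i)+4R_1.
\]
Thus $R(x_i)$, and with it the margin, fell by at most $4(1+\eta)R_1\le5R_1$.

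The increases in pressure therefore sum to at most
\[
\sum_{i=1}^t\frac{5R_1}{\eta R_i}\le\frac5\eta\sum_{i\ge0}(1+\eta)^{-i}\le\frac6{\eta^2}.
\]

\textbf{Step 4: counting.}
The zones are disjoint, so line~\ref{ln:hit} discards at most $T$ anchors in total. Line~\ref{ln:m} discards at most $k$ anchors at most $T/k$ times. An anchor discarded in line~\ref{ln:threat} has gone from pressure $0$ to pressure $1$, so there are at most $6T/\eta^2$ of these. At most $T$ anchors remain at the end. \qed

\subsection{Proof of Lemma~\ref{lem:leaders}}

Let $K=300/\eta$. Fix an anchor $a$ with leader $c$, and let $\Lambda_a=\loss(X\cap Z(a),O)$. We claim that some $o_a\in O\cap Z(a)$ has $\reg_K(o_a,c)\le\Lambda_a$.

Since $O$ is fair and $\delta\le\rho$, some $o\in O$ has $d(o,a)\le\rho(a)$. If $\rho(a)=0$, then $o=c$ and the claim holds. Otherwise let $(q,l)$ be the pair that defines the leader, and recall that $B(q,54\cdot2^l)\subseteq Z(a)$. By Lemma~\ref{lem:descent}, either the claim holds or $V(q,l)\le\Lambda_a$. In the latter case we take $o_a=o$. Let $p$ be a site nearest to $o$, and note that the diameter of $Z(a)$ is at most $2R(a)\le(K-2)2^l$.
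\begin{itemize}
\item If $d(p,o)\le2^l$, then $p$ was a candidate for $q$. Lemma~\ref{lem:value}(b) gives $\reg_K(o,c)\le V(p,l)\le V(q,l)\le\Lambda_a$.
\item If $d(p,o)>2^l$, then every $x\in X$ has $d(x,c)\le d(x,o)+(K-2)2^l\le K\,d(x,o)$, so $\reg_K(o,c)=0$.
\end{itemize}
This proves the claim. The zones are disjoint, so the centers $o_a$ are distinct and $\sum_a\Lambda_a\le\cost(O)$. Obtain $O^*$ from $O$ by replacing each $o_a$ with the leader of $a$. By \eqref{eq:reg}, $K^{-z}\cost(O^*)\le2\cost(O)$. \qed

\section{Constant recourse for arbitrary losses}\label{sec:loss}

We now prove Theorem~\ref{th:loss}. With every input $X$ we associate a set $F$ of centers, called its \emph{base}, and an integer $u\ge0$, called its \emph{slack}, such that $|F|\le k-u$. Neither depends on the history of updates. A large slack lets us absorb many updates without recomputing. A small slack implies that recomputing changes few centers.

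A \emph{$b$-net} is a set of pairs, initially empty, to which pairs are offered one at a time. Two pairs $(p,j)$ and $(w,l)$ \emph{conflict} if $d(p,w)\le b\,2^{\max\{j,l\}}$. An offered pair $(p,j)$ is ignored if it conflicts with a member of level at most $j$. Otherwise it joins the net, and all members that conflict with it are removed. Three properties hold at all times.
\begin{enumerate}
\item[(N1)] The balls $B(w,b\,2^l/2)$ of the members $(w,l)$ are pairwise disjoint.
\item[(N2)] An offer increases the size of the net by at most one.
\item[(N3)] Every pair $(p,j)$ offered so far has a member $(w,l)$ with $l\le j$ and $d(p,w)\le3b\,2^j$.
\end{enumerate}
The first two are immediate. For (N3), right after the offer there is such a member within $b\,2^j$. When a member of level $l$ is removed, a member of smaller level joins within distance $b\,2^l$ of it. These displacements sum to less than $2b\,2^j$.

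\begin{algorithm}[ht]
\caption{Computing the base and the slack of $X$}\label{alg:base}
\begin{algorithmic}[1]
\IF{$X$ has at most $k$ sites}
\STATE \textbf{return} the set $F$ of all sites, and $u=0$
\ENDIF
\STATE Let $P$ be an empty $6$-net and $W$ an empty $256$-net.
\FOR{the pairs $(p,j)$ with $-10\le j\le\lceil\log_2\Delta\rceil$, by decreasing key}
\STATE Offer $(p,j)$ to $P$ and to $W$.
\STATE\label{ln:stop} Leave the loop if $|W|=k$ or $|P|+2|W|\ge3k$.
\ENDFOR
\STATE \textbf{return} $F=\{\leaf(w,l+1):(w,l)\in W\}$ and $u=k-|W|$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:base} computes $F$ and $u$. Suppose that $X$ has more than $k$ sites. If all pairs were offered, (N3) at level $-10$ would put a member of $W$ at every site, because $768\cdot2^{-10}<1$. So by (N2) the loop is left in line~\ref{ln:stop}, with $1\le|W|\le k$. The quantity $|P|+2|W|$ grows by at most $3$ per step, and hence
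\begin{equation}\label{eq:P}
|P|\le k+2u+2,\qquad\text{and}\qquad|P|\ge k+2u\ \text{ if }u>0.
\end{equation}
The \emph{territory} of $(w,l)\in W$ is $B(w,128\cdot2^l)$. The territories are disjoint by (N1). The center $\leaf(w,l+1)$ is within $108\cdot2^l$ of $w$, so distinct members have distinct centers.

The dynamic algorithm works in epochs. An epoch begins by computing the base $F$ and the slack $u$ of the current input $X_0$. At that moment, and after each of the next $u$ updates, the output consists of
\begin{itemize}
\item for each $c\in F$, the nearest site that holds a surviving point of $X_0$, if there is one, with ties broken by the fixed order; and
\item the sites of the points that were inserted during the epoch and are still present.
\end{itemize}
The following update begins a new epoch.

\subsection{Analysis (Proof of Theorem~\ref{th:loss})}

The first lemma says that the base competes with solutions that have $u$ more centers than the budget allows. The second says that close inputs with small slack have almost the same base.

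\begin{lemma}\label{lem:quality}
Let $X$ have base $F$ and slack $u$. Then $\loss_{2048}(X,F)\le4\,\loss(X,O)$ for every $O\subseteq M$ with $1\le|O|\le k+u$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $X'$ be obtained from $X$ by $s$ updates. If their bases are $F,F'$ and their slacks are $u,u'$, then $|F\setminus F'|\le8(u+u')+5s+6$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:loss}]
The output $S$ has at most $|F|+u\le k$ centers. Points inserted during the epoch have no loss, and every surviving $x\in X_0$ has $d(x,S)\le2d(x,F)$. Let $O$ have at most $k$ centers, and let $O'$ be $O$ together with the at most $u$ deleted points of $X_0$. By Lemma~\ref{lem:quality},
\[
\loss_{4096}(X,S)\le\loss_{2048}(X_0,F)\le4\,\loss(X_0,O')\le4\,\loss(X,O).
\]

The output starts empty and ends with at most $T$ centers, so it suffices to count removals. Inside an epoch, a site leaves the output only when a point at that site is deleted. The last output of an epoch has at most $u$ centers outside $F$. By Lemma~\ref{lem:stable} with $s=u+1$, starting the next epoch removes $O(u+u'+1)$ centers, where $u'$ is the new slack. The numbers $u+1$ of the completed epochs sum to at most $T$. The last slack is also at most $T$, since it is less than $k$ and is zero unless more than $k$ points are present. The total is $O(T)$.
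\end{proof}

\subsection{Proof of Lemma~\ref{lem:quality}}

We may assume that $X$ has more than $k$ sites, since otherwise the loss of $F$ is zero. Let $v$ be the value of the last offered pair, and let $K=2048$.

We first show that every $o\in O$ has some $c\in F$ with $\reg_K(o,c)\le v$. Let $p$ be a site nearest to $o$. If $p\in F$, then $\reg_K(o,p)=0$, because $d(x,p)\le2d(x,o)$ for all $x\in X$. Otherwise $1\le d(p,F)\le\Delta$. Choose $j$ with
\[
1000\cdot2^j<d(p,F)\le2000\cdot2^j,
\]
so that $-10\le j\le\lceil\log_2\Delta\rceil$. By (N3), the site of an offered pair of level $j$ is within $(768+108)2^j$ of $F$. So $(p,j)$ was not offered, and $V(p,j)\le v$. Lemma~\ref{lem:value}(b) now applies to the center of $F$ nearest to $p$.

Next fix $(w,l)\in W$, and let $\Lambda$ be the loss of $O$ on the points in its territory. The descent from $(w,l+1)$ first moves to a site $q$ with $V(q,l)\ge V(w,l)\ge v$, and $B(q,54\cdot2^l)$ lies in the territory. By Lemma~\ref{lem:descent}, either some $o\in O$ in the territory has regret at most $\Lambda$ with respect to the center of $(w,l)$, or $v\le\Lambda$.

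Suppose the first alternative holds for exactly $h$ members. They give $h$ distinct centers of $O$, and the other $|O|-h$ centers have regret at most $v$ each. The remaining $|W|-h$ territories each carry loss at least $v$. The territories are disjoint, so the regrets sum to at most $\loss(X,O)+(|O|-|W|)v$. By \eqref{eq:reg},
\[
\loss_K(X,F)\le2\,\loss(X,O)+2uv.
\]

It remains to show that $uv\le\loss(X,O)$ when $u>0$. By \eqref{eq:P} and (N1), the members $(p,j)$ of $P$ give at least $k+2u$ disjoint balls $B(p,3\cdot2^j)$. At least $u$ of these balls miss $O$. By Lemma~\ref{lem:value}(a), each of them carries loss at least $V(p,j)\ge v$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $U\subseteq M$ be the set of positions of the updates, so $|U|\le s$. If $X'$ has at most $k$ sites, then $F\setminus F'\subseteq U$. If only $X$ has at most $k$ sites, then $|F\cup F'|\le k+s$ and $|F'|=k-u'$, so $|F\setminus F'|\le s+u'$. Assume from now on that both inputs have more than $k$ sites, and let $W,W'$ be their $256$-nets.

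Compare the keys of the last pairs offered in the two runs, and let $\kappa$ be the smaller one. Let $Y$ consist of $U$ and the sites of the members of the $6$-net in the run that ended at $\kappa$. By \eqref{eq:P},
\[
|Y|\le k+2(u+u')+2+s.
\]
Call a pair of either input \emph{high} if its level is in the range of Algorithm~\ref{alg:base} and its key in that input is at least $\kappa$. We claim that in both inputs
\begin{equation}\label{eq:hit}
d(p,Y)\le18\cdot2^j\quad\text{for every high pair }(p,j).
\end{equation}
In the run that ended at $\kappa$, the high pairs are exactly the offered ones, so this is (N3). A high pair $(p,j)$ of the other input either has $d(p,U)\le2\cdot2^j$, or is a pair of both inputs with the same key. This proves \eqref{eq:hit}.

All members of $W$ and $W'$ are high, so every territory meets $Y$. Say that a member \emph{owns} $y$ if $y$ is the only element of $Y$ in its territory and $y\notin U$. At most $|Y|-|W|$ territories of $W$ contain two or more elements of $Y$, and at most $s$ meet $U$. So members of $W$ own at least $2|W|-|Y|-s$ elements of $Y$, and similarly for $W'$. The number of elements owned in both nets is therefore at least
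\[
2|W|+2|W'|-3|Y|-2s\ \ge\ k-8(u+u')-5s-6.
\]
Since $|F|\le k$, it suffices to prove that if $(w,l)\in W$ and $(w',l')\in W'$ own the same $y$, then their centers coincide.

This statement is symmetric in the two inputs, so let $l\ge l'$. By \eqref{eq:hit}, $d(w,y)\le18\cdot2^l$ and $d(w',y)\le18\cdot2^{l'}$. The territory of $(w,l)$ avoids $U$, so $X$ and $X'$ agree on it. In particular, the two inputs have the same sites in $B(y,18\cdot2^l)$, with the same keys at all levels up to $l$. Keys increase with the level, so $(w',t)$ is high in $X$ for all $l'\le t\le l$.

Let $q_{l+1}=w,q_l,\dots$ be the descent from $(w,l+1)$ in $X$. We show, for $t=l,l-1,\dots,l'$, that
\begin{equation}\label{eq:canon}
q_t\text{ is the best site at level $t$ in }B(y,18\cdot2^t).
\end{equation}
We have $d(q_{t+1},y)\le36\cdot2^t$, directly for $t=l$ and by induction for $t<l$. So the search ball $B(q_{t+1},54\cdot2^t)$ contains $B(y,18\cdot2^t)$, which contains $w'$. Hence $(q_t,t)$ is high. By \eqref{eq:hit}, some element of $Y$ is within $18\cdot2^t$ of $q_t$. That element is within $(108+18)2^l$ of $w$, so it lies in the territory and equals $y$. Thus the best site of the search ball lies in $B(y,18\cdot2^t)$, which proves \eqref{eq:canon}.

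The same argument applies to the first step of the descent from $(w',l'+1)$ in $X'$, using the territory of $(w',l')$. That step therefore also selects the best site at level $l'$ in $B(y,18\cdot2^{l'})$, which is $q_{l'}$. From there on, both descents depend only on the points in $B(q_{l'},54\cdot2^{l'})\subseteq B(w,90\cdot2^l)$, where the inputs agree. So they end at the same site. \qed

\section{Lower bounds}\label{sec:lb}

To prove Theorem~\ref{th:lb} we construct feasible inputs $X$ and $X'$ that differ in one point, such that any valid solutions $S$ and $S'$ for them have $|S\setminus S'|\ge k-2$. Building $X$ and then alternating between the two inputs for long enough gives the theorem.

\textbf{Fairness below $3$.}
Take vertices $h_1,\dots,h_k$ and $p_1,\dots,p_{k-1}$. For all $i,j$ add a vertex $e_{ij}$ adjacent to $h_i$ and $p_j$, and use the shortest-path metric with unit edges. The input $X$ has $A$ points at each $h_i$, $k^2$ points at each $p_j$, and one point at each $e_{ij}$, where $A>k+1$. The input $X'$ has one more point $y$, at distance $L\ge4$ from all others.

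For prescribed radii, give each $e_{ij}$ radius $1$ and all other points radius $\infty$. For neighborhood radii, $\lceil n/k\rceil$ is $A+k^2-1$ in $X$ and $A+k^2$ in $X'$. The ball $B(e_{ij},1)$ holds $A+k^2+1$ points, so $\delta(e_{ij})=\delta^+(e_{ij})=1$ in both inputs. Only $A+k-1$ points are at distance less than $2$ from $h_i$, and only $k^2+k$ from $p_j$, so these vertices have radius at least $2$. In both models, $\{h_1,\dots,h_k\}$ is fair for $X$ and $\{p_1,\dots,p_{k-1},y\}$ is fair for $X'$.

The cost of the first set does not depend on $A$, and a solution that omits some $h_i$ costs at least $A$. So for large $A$ we have $S=\{h_1,\dots,h_k\}$. The cost of the second set does not depend on $L$. So, after fixing $A$, for large $L$ we have $y\in S'$.

Say that $h_i$ touches row $i$, that $p_j$ touches column $j$, and that $e_{ij}$ touches both. A center at distance less than $3$ from $e_{ij}$ must touch row $i$ or column $j$. Besides $y$, the set $S'$ has at most $k-1$ centers, so some row is untouched. Then all $k-1$ columns must be touched, which leaves no center for any $h_i$. Hence $|S\setminus S'|=k$, proving (i).

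\textbf{Exact neighborhood radii.}
Take sites $p_0,\dots,p_{k-2}$ at mutual distance $1$, with $k+1$ points at $p_0$ and $k$ points at each of the others. Add $k-1$ remote points, each at distance $L\ge1$ from everything else. This input $X$ has $k^2$ points. Every $p_i$ has radius $0$ and the remote points have radius $L$. So $X$ is feasible, and $S$ contains all $k-1$ sites $p_i$, whatever the value of $\beta$.

Obtain $X'$ by adding a point at $p_0$. Now $\lceil n/k\rceil=k+1$, so $p_1,\dots,p_{k-2}$ have radius $1$. The site $p_0$ and the remote points form a fair set of cost $k(k-2)$. If $L^z>\alpha k(k-2)$, then $S'$ contains every remote point and at most one $p_i$. Hence $|S\setminus S'|\ge k-2$, proving (ii). \qed

\section{Conclusions and Future Works}

Individually fair $k$-means and $k$-median admit constant bicriteria approximations with constant amortized recourse. For neighborhood radii this requires a slack of one point, and one point suffices. We have determined the best fairness factor only when all finite radii are equal. In general it lies between $3$ and $2+\sqrt5$ for prescribed radii, and between $3$ and $5$ for neighborhood radii. It also remains open whether our fairness factors can be achieved with constant worst-case recourse, or with update time $\tO(k)$.

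\appendix

\section{Proofs for Section~\ref{sec:prel}}\label{app:prel}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
(a) A point $x$ contributes to $V(p,j)$ only if $d(x,p)<2\cdot2^j$. Then $d(x,O)>2^j$, so its contribution is at most $f_x(2^j)\le f_x(d(x,O))$.

(b) Every $x\in X$ has $d(x,p)\le d(x,o)+d(o,p)\le2d(x,o)$. It also has
\[
d(x,c)\le d(x,p)+(K-2)2^j\le K\max\{d(x,p)/2,\,2^j\}.
\]
Therefore
\[
f_x\bigl(d(x,c)/K\bigr)-f_x\bigl(d(x,o)\bigr)\le\max\bigl\{f_x(d(x,p)/2),\,f_x(2^j)\bigr\}-f_x\bigl(d(x,p)/2\bigr).
\]
The right-hand side is the contribution of $x$ to $V(p,j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $(q_t)_{t\le l}$ be the descent and $c=\leaf(q,l)$. All balls $B(q_t,3\cdot2^t)$ lie in $D$. If $d(q,O)\ge3\cdot2^l$, then $V(q,l)\le\Lambda$ by Lemma~\ref{lem:value}(a). If $c\in O$, take $o=c$.

In the remaining case, the inequality $d(q_t,O)<3\cdot2^t$ holds for $t=l$ and fails for all sufficiently small $t$. Let $t$ be the smallest level at which it holds, and let $o\in O$ satisfy $d(q_t,o)<3\cdot2^t$. Then $o\in D$. A site $p$ nearest to $o$ has $d(p,q_t)<6\cdot2^t$, so it was a candidate for $q_{t-1}$. By the minimality of $t$ and Lemma~\ref{lem:value}(a),
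\[
V(p,t-1)\le V(q_{t-1},t-1)\le\Lambda.
\]
Finally $d(p,c)\le(6+54)2^t=120\cdot2^{t-1}$, so Lemma~\ref{lem:value}(b) gives $\reg_{128}(o,c)\le V(p,t-1)\le\Lambda$.
\end{proof}

\section{Running time}\label{app:time}

We count distance queries, loss evaluations and arithmetic operations at unit cost. A prescribed radius of at least $\Delta$ can be treated as infinite: every nonempty set of sites satisfies it, and dropping it cannot increase $\Opt$. If $\rho(a)<1/2$, the zone of $a$ has a single site, which is its leader. So only $\ell=O(\log(2\Delta/\eps))$ levels are ever needed.

We keep one table of values for $X$ and one for $X^+$. An update changes each entry by one term and creates at most $\ell$ entries, so it takes $O(N\ell)$ time. Given the tables, a descent takes $O(N\ell)$ time.

Algorithm~\ref{alg:base} sorts $O(N\ell)$ keys, offers each pair to two nets of size $O(k)$, and performs at most $k$ descents. Forming the output from the base takes $O(Nk)$ time. So each update of $X^+$ takes $\tO(Nk)$ time, and there are $O(T/\eps^2)$ such updates.

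For neighborhood radii we store the distances from each point in a balanced search tree, which gives all radii in $O(N\log N)$ time per update. There are at most $k$ anchors. Finding the threatened ones and running the loop of Algorithm~\ref{alg:main}, including the leaders, therefore takes $\tO(Nk)$ time per update.

\end{document}
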